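\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Wide Bayesian Neural Networks Need Exponentially Many Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference can revert to the prior when a Bayesian neural network is made wide. Three natural remedies are to correlate the weights, to mix several Gaussians, and to temper the objective. We prove that all three fail. For every depth and every Lipschitz activation, we find the infinite-width limit of the best Gaussian approximation with \emph{unrestricted} covariance. Its predictive covariance differs from the prior's by rank at most one, and with two or more hidden layers its predictive mean depends on the input only through its norm. We then show that a mixture needs $e^{\Theta(K)}$ Gaussians to approximate the posterior of a regression network of width $K$, however it is fitted. Finally, for the usual activations and almost all labels, no temperature schedule makes Gaussian variational inference converge to the true predictive distribution.
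\end{abstract}

\section{Introduction}

As the width of a Bayesian neural network (BNN) grows, its prior over functions approaches a Gaussian process, the NNGP \citep{neal,matthews}, and its posterior approaches the NNGP posterior \citep{hron20}. Approximate inference can behave very differently. \citet{coker21} proved that the optimal mean-field Gaussian approximation to a single-layer erf network has a predictive mean tending to zero. \citet{coker22} showed that the whole predictive distribution tends to the prior, at any depth, when the activation is odd and Lipschitz, and that this can fail for other activations.

These results leave the cause of the failure open. If independence of the weights is to blame, then structured or full covariances \citep{barber,louizos} or mixtures \citep{dusenberry} should repair it. If the KL penalty is simply too strong, then lowering its weight should, a possibility that \citet{coker21} raise in connection with cold posteriors \citep{wenzel}. We know of no earlier width limit for full covariances. For tempering in this scaling, the sharpest results treat linear networks with one hidden layer and a factorized approximation \citep{zhang}.

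We show that Gaussianity alone is enough to cause the failure. A Gaussian over the weights of a deep network of width $K$ has order $K^4$ free parameters, but in the limit the best one performs a regression on at most three functions of the input norm (Theorem~\ref{th:limit}). Behind this is a finite-width bound with two thresholds (Theorem~\ref{th:budget}). A Gaussian must be at KL divergence of order $\sqrt K$ from the prior before it can use the direction of the input, and of order $K$ before it can reduce predictive uncertainty in more than one direction. The true posterior does both at bounded divergence. From this we obtain matching exponential bounds on the size of an accurate mixture (Theorem~\ref{th:mix}) and rule out every temperature schedule (Theorem~\ref{th:temp}).

\section{Background}

\paragraph{Bayesian neural networks}
For $x\in\R^D$, a network with $L\ge1$ hidden layers of width $K$ computes
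\begin{equation}\label{eq:net}
h^1=\psi(\sigma_wW^1x+\sigma_bb^1),\qquad
h^l=\psi\Big(\frac{\sigma_w}{\sqrt K}W^lh^{l-1}+\sigma_bb^l\Big),\qquad
f(x,\theta)=\frac{w\cdot h^L}{\sqrt K},
\end{equation}
where $2\le l\le L$, $\sigma_w>0$, $\sigma_b\ge0$, and the activation $\psi$ is Lipschitz. We write $\theta=(v,w)$, with $v$ collecting the hidden weights and biases. The prior is $p=\N(0,I)$.

The training inputs are $X=(x_1,\dots,x_N)$ and the posterior is $\pi(\theta)\propto p(\theta)e^{-\ell(f(X,\theta))}$. We assume that $\ell:\R^N\to[0,\infty)$ is convex and that $|\ell(t)-\ell(t')|\le C(1+|t|+|t'|)|t-t'|$. This covers logistic classification and the \emph{Gaussian likelihood} $\ell(t)=|y-t|^2/(2\sigma^2)$. Unless stated otherwise, limits are taken as $K\to\infty$ with the data and depth fixed.

\paragraph{Convergence to Gaussian processes}
Let $g_l$ be the centered Gaussian process with kernel $\kappa_l$, where $\kappa_1(x,x')=\sigma_b^2+\sigma_w^2x\cdot x'$ and $\kappa_{l+1}(x,x')=\sigma_b^2+\sigma_w^2\E[\psi(g_l(x))\psi(g_l(x'))]$. The NNGP has kernel $k(x,x')=\E[\psi(g_L(x))\psi(g_L(x'))]$. We also need
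\[
m_0(x)=x,\qquad m_l(x)=\E\psi(g_l(x)),\qquad d(x)=\E\psi'(g_L(x)),
\]
with $d(x)=0$ if $\kappa_L(x,x)=0$, and the features
\begin{equation}\label{eq:features}
m(x)=m_L(x),\qquad u(x)=d(x)\,\big(\sigma_b,\ \sigma_wm_{L-1}(x)\big).
\end{equation}
Thus $u$ has $D+1$ components when $L=1$ and two when $L\ge2$. The functions $d,m_1,\dots,m_L$ depend only on $|x|$. So does $\bar m(x)=\E_p[h^L_1(x)]$, the finite-width version of $m$. Both $m$ and $\bar m$ vanish when $\psi$ is odd.

Let $\mathcal S$ be the span of $m$ and the components of $u$ if $L=1$, and the space of functions of $|x|$ if $L\ge2$. In both cases $\bar m\in\mathcal S$.

\paragraph{Variational inference}
At temperature $T>0$, variational inference minimizes
\begin{equation}\label{eq:obj}
F_T(q)=\E_q\,\ell(f(X,\theta))+T\,\KL(q\|p)
\end{equation}
over a family of distributions. Up to a constant, $F_1$ is the negative evidence lower bound (ELBO). By a \emph{Gaussian} we mean $\N(\mu,\Sigma)$ on all of $\theta$, with any positive definite $\Sigma$. A sequence of Gaussians $q_K$ is \emph{optimal at temperatures $T_K$} if $F_{T_K}(q_K)$ is within $o(1)$ of its infimum over all Gaussians.

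\section{Main results}

Our first result identifies what the best Gaussian learns.

\begin{theorem}[Full covariance]\label{th:limit}
Let $q_K$ be optimal at temperature $1$. On every finite set of inputs, the law of $f$ under $q_K$ converges, together with its mean and covariance, to that of
\begin{equation}\label{eq:limit}
f_\infty(x)=\xi(x)+(\alpha+tZ)\,m(x)+\beta\cdot u(x).
\end{equation}
Here $\xi$ is a centered Gaussian process with kernel $k(x,x')-m(x)m(x')$, $Z\sim\N(0,1)$ is independent of $\xi$, and $(\alpha,t,\beta)$ is the unique minimizer, with $t>0$, of
\begin{equation}\label{eq:finf}
F_\infty(\alpha,t,\beta)=\E\,\ell(f_\infty(X))+\tfrac12\big(\alpha^2+|\beta|^2+t^2-1-\log t^2\big).
\end{equation}
\end{theorem}

The NNGP prior is the case $(\alpha,t,\beta)=(0,1,0)$, and the data never affect $\xi$. If $L\ge2$ and the inputs have a common norm, the limit is a fixed process plus a fitted constant.

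The reason becomes visible on expanding $f(x,\theta)$ in Hermite polynomials of the weights. The part of degree one is $\bar m(x)\,\one\cdot w/\sqrt K$, and a Gaussian can change both its mean and its variance. The part of degree two is essentially a sum of $K$ small products, each pairing an output weight with the parameters entering its unit. Correlations of size $K^{-1/2}$ move the mean of this sum at bounded cost, which produces $\beta\cdot u(x)$, but they leave its variance unchanged. The parts of higher degree do not respond at all. In a deep network, they carry all of the limiting dependence on the direction of $x$.

The next theorem holds at finite width and does not assume that anything has been optimized.

\begin{theorem}[Two thresholds]\label{th:budget}
Let $q=\sum_j\omega_jq_j$ be a finite mixture of Gaussians, and let $B=\sum_j\omega_j\KL(q_j\|p)$. One can jointly construct $\theta\sim q$, $\theta_0\sim p$, a random scalar $a$, a random function $s$ independent of $\theta_0$, and a random function $g\in\mathcal S$ such that, for every $x$,
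\begin{align}
\E\min\big\{1,\,|f(x,\theta)-f(x,\theta_0)-g(x)|\big\}&\le C(1+|x|)\,\frac{1+B}{\sqrt K},\label{eq:first}\\
\E\min\big\{1,\,|f(x,\theta)-f(x,\theta_0)-a\,\bar m(x)-s(x)|\big\}&\le C(1+|x|)\sqrt{\frac BK}.\label{eq:second}
\end{align}
The constant $C$ depends only on $L,\psi,\sigma_w,\sigma_b$.
\end{theorem}

By \eqref{eq:first}, when $B=o(\sqrt K)$ a sampled network is a prior sample plus an element of $\mathcal S$. By \eqref{eq:second}, when $B=o(K)$ it is a prior sample plus something \emph{independent}, apart from the single direction $\bar m$. Adding an independent term cannot reduce uncertainty.

To apply the theorem, suppose that $q$ has $M$ components and that $F_T(q)\le F_T(p)+1$. Since $\omega_jq_j\le q$ and $\ell\ge0$,
\begin{equation}\label{eq:budget}
B\le\KL(q\|p)+\log M\le\frac{\E_p\,\ell(f(X,\theta))+1}{T}+\log M.
\end{equation}
For bounded data and a Gaussian or logistic likelihood, the right side is $O(N/T+\log M)$. More data, a lower temperature and more components therefore enter through one quantity, and all three may vary with $K$.

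For mixtures we can dispense with the objective altogether.

\begin{theorem}[Mixtures]\label{th:mix}
Assume a Gaussian likelihood and that $k(X,X)$ has rank at least two.
\begin{enumerate}
\item[(a)] There are $c,\delta_0>0$ such that, for all large $K$, every mixture $q$ of at most $e^{cK}$ Gaussians has total variation distance $\TV(q,\pi)\ge\delta_0$.
\item[(b)] For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $K$, some mixture $q$ of at most $e^{C_\varepsilon K}$ Gaussians has $\KL(q\|\pi)\le\varepsilon$.
\end{enumerate}
\end{theorem}

By Pinsker's inequality, the number of components needed for a small fixed error is $e^{\Theta(K)}$ in both total variation and KL divergence. The exponent is linear in $K$ at every depth, although a deep network has order $K^2$ weights. The construction in (b) has $B=O(K)$, so the threshold in \eqref{eq:second} is sharp.

Tempering can carry a single Gaussian past both thresholds. But by the time the variance responds, the mean is no longer properly regularized.

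\begin{theorem}[Tempering]\label{th:temp}
Assume a Gaussian likelihood, $N\ge2$, and that $k(X,X)$ is positive definite. Let $q_K$ be optimal at arbitrary temperatures $T_K>0$.
\begin{enumerate}
\item[(a)] If $L=1$ and $T_K\sqrt K\to0$, then $\E_{q_K}f(X,\theta)\to y$.
\item[(b)] The law of $f(X,\theta)$ under $q_K$ does not converge to the NNGP posterior, even along a subsequence, in either of the following cases:
\begin{enumerate}
\item[(i)] $L=1$ and $y\ne0$;
\item[(ii)] $L$ is arbitrary, $\sigma_b>0$, $\psi$ has a nonzero (possibly infinite) limit at $+\infty$, and $\one^\top(k(X,X)+\sigma^2I)^{-1}y\ne0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (a) shows that the threshold in \eqref{eq:first} is sharp for $L=1$. Case (ii) includes ReLU, GELU, tanh and erf, and excludes only a hyperplane of labels.

Complete proofs are in the supplementary material. Their common core has three steps.
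\begin{itemize}
\item \textbf{Step 1: couple to the prior.} A Gaussian at divergence $B$ is an affine image of the prior that moves the weights by $O(\sqrt B)$. We take the map to be block triangular, so that the hidden features are independent of the prior's output weights.
\item \textbf{Step 2: bound the fluctuations.} The vector $h^L$ has $K$ coordinates, but its covariance has bounded operator norm. A fixed affine map cannot follow so diffuse a vector. Apart from the direction $\bar m$, the change in the output therefore has variance $O(B/K)$.
\item \textbf{Step 3: compute the shift.} Up to $O(B/\sqrt K)$, the remaining change in the mean is linear in the dependence of $w$ on $v$. Gaussian integration by parts identifies its coefficients as $u(x)$.
\end{itemize}

\section{Examples}

For the Gaussian likelihood, \eqref{eq:finf} can be minimized by hand. With $k_0(x,x')=m(x)m(x')+u(x)\cdot u(x')$, the limit has mean and covariance
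\[
k_0(x,X)\big(k_0(X,X)+\sigma^2I\big)^{-1}y,\qquad
k(x,x')-\frac{|m(X)|^2}{\sigma^2+|m(X)|^2}\,m(x)m(x').
\]

\paragraph{One ReLU layer}
Here $d=1/2$ wherever $\kappa_1(x,x)>0$. The limiting mean is an affine function plus a multiple of $(\sigma_b^2+\sigma_w^2|x|^2)^{1/2}$.

\paragraph{Deep odd networks}
If $L\ge2$, $\psi$ is odd and $\sigma_b=0$, then $m=0$ and $u=0$. The limit is exactly the NNGP prior, for every dataset and every likelihood that we allow.

\paragraph{Exclusive or}
Take the four inputs $(\pm1,\pm1)$, each labelled by the product of its coordinates. The label vector is orthogonal to $m(X)$ and to every component of $u(X)$. The limiting mean is therefore zero everywhere, for every depth and activation. For example, let $L=1$, $\psi=\mathrm{ReLU}$, $\sigma_w=1$, $\sigma_b=0$ and $\sigma^2=0.01$. Then $y$ is an eigenvector of $k(X,X)$ with eigenvalue $1-2/\pi$. At the training inputs, the NNGP posterior has mean about $0.97y$ and variance at most $0.01$. The best full-covariance Gaussian has limiting mean $0$ and variance about $0.68$.

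\section{Discussion}

Two ingredients of our argument come from \citet{coker21,coker22}: bounding the KL term by comparison with the prior, and applying Cauchy--Schwarz across the last layer. Their proofs factor the expected output using independence, and Lemma~\ref{lem:expand} replaces that step. It also improves their mean-field estimate. For odd activations and $1\le B\le K$, it bounds the predictive mean by $O(B/\sqrt K)$ instead of $O(B^{(L+1)/2}/\sqrt K)$. The mean thus vanishes once $K\gg N^2$, where they needed $K\gg N^{L+1}$.

The critical temperatures $K^{-1/2}$ and $K^{-1}$ were found by \citet{zhang} for shallow linear networks with a factorized family. They compute the limit under every schedule $\tau K^{-c}$ and show that none recovers both NNGP moments. Theorems~\ref{th:budget} and~\ref{th:temp} show that the obstruction persists with nonlinearity, depth and arbitrary correlations. \citet{huix} study temperatures of order $1/K$ under a different output scaling.

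\citet{foong} and \citet{farquhar} show that deep mean-field networks can express rich predictive distributions. Our results bound the KL cost of doing so, for any covariance. Underfitting has also been explained through pruning \citep{trippe} and through invariances of the parameterization \citep{kurle,roy}.

Theorem~\ref{th:mix} does not say that the posterior is hard to approximate by other means. For regression, drawing $v$ from the prior and then $w$ from its Gaussian conditional posterior is asymptotically exact \citep{hron22}, and \citet{ober} build variational families with similar conditionals. There the law of $w$ depends nonlinearly on $v$. Imitating that dependence with Gaussians takes exponentially many of them.

Our results concern predictions made with the network itself, not with its linearization, and a fixed Gaussian prior. We have not optimized the constants, which grow with depth. For deep networks we do not determine the exact divergence at which the mean leaves $\mathcal S$. At temperatures of order $1/K$ we prove only that their residuals sum to zero in the limit, which is enough for Theorem~\ref{th:temp}; we do not identify the limit there.

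\appendix
\section*{Supplementary material}
\section{Proofs}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|U\|_n=(\E|U|^n)^{1/n}$. Put $r(t)=t-1-\log t$, which is convex and nonnegative. Constants $C$ never depend on $K$, and $C_x=C(1+|x|)$. In Lemmas~\ref{lem:couple}--\ref{lem:H} and the proof of Theorem~\ref{th:budget} they depend only on $L,\psi,\sigma_w,\sigma_b$. Elsewhere they may also depend on the data and likelihood. We use the Gaussian Poincar\'e inequality: $\Var U\le\E|\nabla U|^2$ for a locally Lipschitz function $U$ of a standard Gaussian vector.

\subsection{Lemmas}

Given a Gaussian $q=\N(\mu,\Sigma)$, set $R=\Sigma_{vv}^{1/2}$, $\Gamma=\Sigma_{wv}R^{-1}$ and $S=(\Sigma_{ww}-\Gamma\Gamma^\top)^{1/2}$. For $\theta_0=(v_0,w_0)\sim p$, define
\begin{equation}\label{eq:couple}
v=\mu_v+Rv_0,\qquad w=\mu_w+\Gamma v_0+Sw_0.
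\end{equation}
Then $\theta=(v,w)\sim q$. In Lemmas~\ref{lem:couple}--\ref{lem:expand}, $B=\KL(q\|p)$ and $\lambda=\max\{1,\|\Sigma\|\}$. For a fixed input $x$, let $h$ and $h_0$ be the values of $h^L$ at $v$ and $v_0$, and let $J$ be the Jacobian of $h^L$ at $v$. The first lemma is a special case of the transport inequality of \citet{talagrand}.

\begin{lemma}\label{lem:couple}
We have
\begin{equation}\label{eq:kl}
2B=|\mu|^2+\|\Gamma\|_F^2+\tr r(R^2)+\tr r(S^2)\ \ge\ \E|\theta-\theta_0|^2 ,
\end{equation}
and $\|\theta-\theta_0\|_n\le C_n\sqrt B$ for every $n$.
\end{lemma}
\begin{proof}
The equality is the Gaussian KL formula, since $\tr\Sigma=\|R\|_F^2+\|\Gamma\|_F^2+\|S\|_F^2$ and $\det\Sigma=\det R^2\det S^2$. Next, $\E|\theta-\theta_0|^2=|\mu|^2+\|\Gamma\|_F^2+\|R-I\|_F^2+\|S-I\|_F^2$, and $r(t^2)=(t-1)^2+2r(t)\ge(t-1)^2$. Finally, $\theta-\theta_0$ is a Gaussian vector, so its moments are comparable with dimension-free constants.
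\end{proof}

\begin{lemma}\label{lem:feat}
If $B\le K$, then
\[
\|h^l(v)\|_n\le C_nC_x\sqrt K,\qquad \|h-h_0\|_2\le C_x\sqrt B,\qquad \E\|J\|^4\le C_x^4,\qquad \|\Cov h\|\le C_x^2\lambda .
\]
The same bounds hold with larger constants if $B=O(K)$.
\end{lemma}
\begin{proof}
Write $x=|x|\hat x$ with $|\hat x|=1$, and set
\[
\Lambda(v)=1+K^{-1/2}\Big(|W^1\hat x|+\sum_{l\ge2}\|W^l\|+\sum_l|b^l|\Big).
\]
Induction on $l$ gives $|h^l(v)|\le C_x\sqrt K\Lambda(v)^l$. For two parameter vectors, $|h^1(v)-h^1(v')|\le C_x|v-v'|$, and for $l\ge2$,
\[
|h^l(v)-h^l(v')|\le C\Big[\big(1+K^{-1/2}|h^{l-1}(v)|\big)|v-v'|+\Lambda(v')\,|h^{l-1}(v)-h^{l-1}(v')|\Big].
\]
Hence $|h^L(v)-h^L(v')|\le C_x(\Lambda(v)+\Lambda(v'))^{L-1}|v-v'|$.

The operator norm of a $K\times K$ standard Gaussian matrix has $L^n$ norm at most $C_n\sqrt K$, so $\|\Lambda(v_0)\|_n\le C_n$. Since $\Lambda(v)\le\Lambda(v_0)+2L|v-v_0|/\sqrt K$, Lemma~\ref{lem:couple} gives $\|\Lambda(v)\|_n\le C_n(1+\sqrt{B/K})$. The first three bounds follow by H\"older's inequality. For a unit vector $c$, the Poincar\'e inequality gives $\Var(c\cdot h)\le\E|RJ^\top c|^2\le C_x^2\lambda$.
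\end{proof}

Let $H(x)=K^{-1/2}\E[h_0v_0^\top]$. This matrix depends only on the prior.

\begin{lemma}\label{lem:expand}
Suppose $B\le K$, and let $a=\one\cdot(w-w_0)/\sqrt K$. There is a deterministic function $s$ such that
\[
f(x,\theta)=f(x,\theta_0)+a\,\bar m(x)+s(x)+\mathcal E(x),
\]
where $\E\,\mathcal E(x)=0$, $\|\mathcal E(x)\|_2\le C_x\sqrt{\lambda B/K}$, and $|s(x)-\langle\Gamma,H(x)\rangle|\le C_xB/\sqrt K$.
\end{lemma}
\begin{proof}
Let $\Delta=w-w_0=\mu_w+G\theta_0$, where $G=[\,\Gamma\ \ S-I\,]$. Then $\|G\|_F^2\le2B$ and $\|G\|\le\|\Sigma_{ww}\|^{1/2}+1\le2\sqrt\lambda$. By symmetry of the units, $\E h_0=\bar m(x)\one$. Therefore
\[
\sqrt K\big(f(x,\theta)-f(x,\theta_0)-a\bar m(x)\big)
=\underbrace{w_0\cdot(h-h_0)}_{U_1}+\underbrace{\Delta\cdot(\E h-\E h_0)}_{U_2}+\underbrace{\Delta\cdot(h-\E h)}_{U_3}.
\]
By \eqref{eq:couple}, $w_0$ is independent of $(h,h_0)$. So $\E U_1=0$ and $\Var U_1=\E|h-h_0|^2\le C_x^2B$. Next, $\Var U_2\le\|G\|^2|\E h-\E h_0|^2\le C_x^2\lambda B$. The gradient of $U_3$ in $\theta_0$ is $G^\top(h-\E h)+(RJ^\top\Delta,0)$, so
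\[
\Var U_3\le2\|G\|_F^2\,\|\Cov h\|+2\lambda\,(\E\|J\|^4)^{1/2}\|\Delta\|_4^2\le C_x^2\lambda B .
\]
Defining $s(x)=K^{-1/2}\E(U_2+U_3)$ proves the claims about $\mathcal E$. Finally,
\[
s(x)=K^{-1/2}\E[\Delta\cdot(h_0-\E h_0)]+K^{-1/2}\E[\Delta\cdot(h-h_0)].
\]
Only the part $\Gamma v_0$ of $\Delta$ contributes to the first term, which equals $\langle\Gamma,H(x)\rangle$. By Cauchy--Schwarz, the second term is at most $C_xB/\sqrt K$ in absolute value.
\end{proof}

The next lemma is the usual law of large numbers behind the NNGP.

\begin{lemma}\label{lem:lln}
Under $p$, $\one\cdot h^l(x)/K\to m_l(x)$ and $h^l(x)\cdot h^l(x')/K\to\E[\psi(g_l(x))\psi(g_l(x'))]$ in $L^2$, for $1\le l\le L$.
\end{lemma}
\begin{proof}
Given the earlier layers, the units of layer $l$ have i.i.d.\ centered Gaussian pre-activations. By induction, their covariance tends to $\kappa_l$ in probability. Conditional Chebyshev and continuity of Gaussian expectations in the covariance give convergence in probability. The moment bounds of Lemma~\ref{lem:feat}, with $q=p$, upgrade this to $L^2$.
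\end{proof}

\begin{lemma}\label{lem:H}
There are Frobenius-orthonormal matrices $E_j$, one for each component of $u$, which do not depend on $x$ and satisfy $\|E_j\|=K^{-1/2}$, and there are functions $\bar u_j\in\mathcal S$ converging pointwise to $u_j$, such that
\[
\Big\|H(x)-\sum_j\bar u_j(x)E_j\Big\|_F\le C_x/\sqrt K .
\]
\end{lemma}
\begin{proof}
All expectations are under $p$. Define $E_0$ by $(E_0v)_i=K^{-1/2}b^L_i$. Note that $h^L_i$ is independent of the parameters entering the other units of layer $L$.

If $L=1$, let $(E_jv)_i=K^{-1/2}W^1_{ij}$ for $1\le j\le D$. Gaussian integration by parts gives $H=\sum_ju_jE_j$ exactly.

If $L\ge2$, let $(E_1v)_i=K^{-1}\sum_jW^L_{ij}$. Put $\rho^2=\sigma_b^2+\sigma_w^2|h^{L-1}|^2/K$. For $t>0$ let $\chi(t)=\E\psi'(tZ)$, and let $\chi(0)=0$. This function is bounded, and continuous on $(0,\infty)$. Integrating by parts conditionally on the earlier layers,
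\[
\E[h^L_ib^L_i]=\sigma_b\E\chi(\rho),\qquad \E[h^L_iW^L_{ij}]=\sigma_wK^{-1/2}\E[\chi(\rho)h^{L-1}_j].
\]
The last expectation does not depend on $j$. The columns of $H$ belonging to layer $L$ therefore form $\bar u_0E_0+\bar u_1E_1$, with
\[
\bar u_0=\sigma_b\E\chi(\rho),\qquad \bar u_1=\sigma_w\E[\chi(\rho)\,\one\cdot h^{L-1}/K].
\]
By rotation invariance of $W^1$, these depend only on $|x|$. If $\kappa_L(x,x)>0$, they converge to $u(x)$ by Lemma~\ref{lem:lln}. Otherwise $\sigma_b=m_{L-1}(x)=0$, and they converge to $0=u(x)$.

The remaining columns of $H$ form a matrix with identical rows. Its Frobenius norm equals its operator norm, which is at most $\|H\|\le K^{-1/2}\|\Cov h_0\|^{1/2}\le C_x/\sqrt K$.
\end{proof}

The last lemma writes the prior as a mixture of Gaussians under which the training outputs are nearly deterministic. Noisy pre-activations are known to make the weights conditionally Gaussian, a fact used for Gibbs sampling by \citet{piccioli}; see also \citet{mcdonald}. What we need in addition is the density bound.

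\begin{lemma}\label{lem:measure}
For each $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for every $K$. One can couple $\theta\sim p$ with a random vector $Y$, having a subvector $\hat Y\in\R^N$, and find a set $\mathcal G$ such that the conditional law $p_Y$ of $\theta$ given $Y$ is Gaussian and
\[
\E|f(X,\theta)-\hat Y|^2\le\delta,\qquad \Pr(Y\notin\mathcal G)\le\delta,\qquad p_Y\le e^{C_\delta K}p\ \text{ for all }Y\in\mathcal G .
\]
\end{lemma}
\begin{proof}
Run the network on each training input, adding independent $\N(0,\eta^2)$ noise to every pre-activation and to the output, and passing the noisy values forward. Let $Y$ list the noisy pre-activations and the noisy outputs $\hat Y$. Its dimension is $n=N(LK+1)$.

Given $\theta$ and the earlier noisy layers, each entry of $Y$ is Gaussian with variance $\eta^2$ and a mean linear in $\theta$. The joint log density is thus quadratic in $\theta$, so $p_Y$ is Gaussian. Moreover, the density of $Y$ given $\theta$ is at most $\eta^{-n}$.

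Let $e_l$ be the mean squared difference between a noisy and a noiseless pre-activation in layer $l$, counting the output as layer $L+1$. The weights of layer $l$ are independent of both versions of layer $l-1$. So $e_1=\eta^2$ and $e_l\le Ce_{l-1}+\eta^2$. Choosing $\eta\le1$ small, independently of $K$, gives the first bound. It also follows that $\E|Y|^2\le Cn$.

Let $\nu$ be the density of $Y$, and let $\mathcal G=\{\nu\ge e^{-An}\}$. A ball of radius $\sqrt{tn}$ in $\R^n$ has volume at most $(18t)^{n/2}$. Hence
\[
\Pr(Y\notin\mathcal G)\le\Pr(|Y|^2>tn)+(18t)^{n/2}e^{-An}\le C/t+\big(\sqrt{18t}\,e^{-A}\big)^n .
\]
This is at most $\delta$ if we choose first $t$ and then $A$ large. On $\mathcal G$, Bayes' rule gives $p_Y/p\le\eta^{-n}e^{An}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}

\paragraph{Step 1: reduce to finitely many parameters}
Consider any sequence of Gaussians with bounded $B=\KL(q\|p)$. Then $\lambda$ is bounded as well, because $\tr r(\Sigma)\le2B$. Let $e=\one/\sqrt K$, $A_K=e\cdot w$ and $\Gamma'=(I-ee^\top)\Gamma$, and define
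\[
\alpha_K=\E A_K=e\cdot\mu_w,\qquad t_K^2=\Var A_K=|\Gamma^\top e|^2+|Se|^2,\qquad \beta_{K,j}=\langle\Gamma',E_j\rangle .
\]
Since $\|E_j\|=K^{-1/2}$, we have $\langle\Gamma-\Gamma',E_j\rangle=(\Gamma^\top e)\cdot(E_j^\top e)\to0$. Put $\tilde h(x)=h_0(x)-\bar m(x)\one$ and $\xi_K(x)=w_0\cdot\tilde h(x)/\sqrt K$, so that $f(x,\theta_0)=\xi_K(x)+(e\cdot w_0)\bar m(x)$. Lemmas~\ref{lem:expand}--\ref{lem:H} give
\begin{equation}\label{eq:reduce}
\big\|f(x,\theta)-\xi_K(x)-A_Km(x)-\beta_K\cdot u(x)\big\|_2\to0 .
\end{equation}
Next, $\|\Gamma\|_F^2=\|\Gamma'\|_F^2+|\Gamma^\top e|^2\ge|\beta_K|^2+|\Gamma^\top e|^2$, and Jensen's inequality gives $\tr r(S^2)\ge e^\top r(S^2)e\ge r(|Se|^2)$. Also $|\Gamma^\top e|^2+r(|Se|^2)\ge r(t_K^2)$. By \eqref{eq:kl},
\begin{equation}\label{eq:cost}
2B\ge\alpha_K^2+|\beta_K|^2+r(t_K^2).
\end{equation}
In particular, $(\alpha_K,t_K,\beta_K)$ stays in a compact subset of $\{t>0\}$.

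\paragraph{Step 2: pass to the limit}
Suppose that $(\alpha_K,t_K,\beta_K)\to(\alpha,t,\beta)$. Fix finitely many inputs and coefficients $c_x$ and $\tau$, and let $\tilde h_c=\sum_xc_x\tilde h(x)$. Integrating over $w_0$,
\[
\E\exp\Big(i\sum_xc_x\xi_K(x)+i\tau A_K\Big)
=\E\exp\Big(i\tau(\alpha_K+e\cdot\Gamma v_0)-\tfrac12\big|\tau Se+K^{-1/2}\tilde h_c\big|^2\Big).
\]
The cross term $K^{-1/2}Se\cdot\tilde h_c$ tends to zero in $L^2$, because $\tilde h_c$ is centered with bounded covariance. By Lemma~\ref{lem:lln}, $|\tilde h_c|^2/K\to\Var\sum_xc_x\xi(x)$. Hence $(\xi_K,A_K)$ converges in law to $(\xi,\alpha+tZ)$, with independent components.

The second moments of $\xi_K(x)$ and $A_K$ also converge, so their squares are uniformly integrable. By \eqref{eq:reduce}, $f$ converges in law to $f_\infty$ with uniformly integrable squares. Means, covariances and the expected loss therefore converge.

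\paragraph{Step 3: optimize}
Given $(\alpha,t,\beta)$, take $\mu_v=0$, $R=I$, $\mu_w=\alpha e$, $S=I+(t-1)ee^\top$ and $\Gamma=\sum_j\beta_jE_j$. This Gaussian has $2B=\alpha^2+|\beta|^2+r(t^2)$, and its parameters from Step 1 tend to $(\alpha,t,\beta)$. By Step 2, its objective tends to $F_\infty(\alpha,t,\beta)$. So an optimal sequence satisfies $\limsup F_1(q_K)\le\inf F_\infty$, and in particular has bounded KL divergence.

By \eqref{eq:cost} and Step 2, every limit point of its parameters minimizes $F_\infty$. Since $f_\infty$ is affine in $(\alpha,t,\beta)$, $\ell$ is convex and the penalty is strictly convex, the minimizer is unique. The parameters therefore converge to it, and Step 2 completes the proof.\qed

\subsection{Proof of Theorem \ref{th:budget}}

\paragraph{Step 1: remove large variances}
For a component $\N(\mu,\Sigma)$, let $\Sigma_-$ be obtained by replacing each eigenvalue $t$ of $\Sigma$ with $\min\{t,2\}$. The component is the average of $\N(\mu+\zeta,\Sigma_-)$ over $\zeta\sim\N(0,\Sigma-\Sigma_-)$. Since $r'\ge1/2$ on $[2,\infty)$, we have $(t-2)+r(2)\le2r(t)$ there. It follows that
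\[
\E_\zeta\,\KL\big(\N(\mu+\zeta,\Sigma_-)\,\|\,p\big)\le2\,\KL\big(\N(\mu,\Sigma)\,\|\,p\big).
\]
So $q$ is the average, over a random index $\iota$, of Gaussians $q_\iota$ with $\lambda\le2$ whose divergences $B_\iota$ satisfy $\E B_\iota\le2B$.

\paragraph{Step 2: couple each piece}
Draw $\iota$ and $\theta_0$ independently, and define $\theta$ by \eqref{eq:couple} for $q_\iota$. If $B_\iota\le K$, take $a$ and $s$ from Lemma~\ref{lem:expand} and let $g=a\bar m+\sum_j\langle\Gamma,E_j\rangle\bar u_j\in\mathcal S$. If $B_\iota>K$, set $a$, $s$ and $g$ to zero. The function $s$ depends only on $\iota$, so it is independent of $\theta_0$.

Conditionally on $\iota$, the left side of \eqref{eq:second} is at most $C_x\sqrt{B_\iota/K}$, and that of \eqref{eq:first} is at most $C_x(\sqrt{B_\iota}+B_\iota)/\sqrt K$. For $B_\iota\le K$ this follows from Lemmas~\ref{lem:expand} and~\ref{lem:H} and $\|\Gamma\|_F^2\le2B_\iota$. For $B_\iota>K$ it holds because the left sides are at most one. Averaging over $\iota$ with Jensen's inequality proves both bounds.\qed

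\begin{corollary}\label{cor}
Assume a Gaussian likelihood and that $\mathbf k=k(X,X)$ has rank at least two. Along any sequence of widths tending to infinity, if Gaussian mixtures have $B=o(K)$, their laws of $f(X,\theta)$ do not converge to the NNGP posterior.
\end{corollary}
\begin{proof}
Choose unit vectors $c_K$ in the range of $\mathbf k$ that are orthogonal to $\bar m(X)$, and pass to a subsequence with $c_K\to c$. By \eqref{eq:second}, $c_K\cdot f(X,\theta)$ is the sum of $c_K\cdot f(X,\theta_0)$, a term independent of $\theta_0$, and a term tending to zero in probability. Hence
\[
\limsup\big|\E e^{ic_K\cdot f(X,\theta)}\big|\le e^{-c^\top\mathbf kc/2}.
\]
The NNGP posterior has covariance $\mathbf k'=\mathbf k-\mathbf k(\mathbf k+\sigma^2I)^{-1}\mathbf k$. Convergence to it would make the left side equal to $e^{-c^\top\mathbf k'c/2}$. This is strictly larger, because $\mathbf kc\ne0$.
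\end{proof}

\subsection{Proof of Theorem \ref{th:mix}}

Let $z=\E_pe^{-\ell(f(X,\theta))}\le1$. By Jensen's inequality, $z\ge z_0$ for some $z_0>0$ independent of $K$. Thus $\pi\le p/z_0$.

\paragraph{Step 1: an accurate mixture has components near the prior}
If (a) fails, there is a sequence of widths, and of mixtures $q=\sum_{j\le M}\omega_jq_j$, with $\log M=o(K)$ and $\TV(q,\pi)\to0$. Let $\Omega=\{q\le2\pi\}$. Outside $\Omega$ we have $q-\pi>q/2$, so $q(\Omega^c)\le2\TV(q,\pi)$.

Discard the components with $\omega_j<1/(MK)$ or $q_j(\Omega)<1/2$. Their total weight is at most $1/K+2q(\Omega^c)$, which tends to zero. For a remaining component, let $U=\log(q_j/p)$ and $t=\log(2MK/z_0)$. Then $U\le t$ on $\Omega$, and $q_j(U<-t)\le e^{-t}\le1/4$ for $K\ge2$. Thus $q_j(|U|\le t)\ge1/4$.

The inequality of \citet{carbery} states that a nonzero polynomial $U$ of degree at most two in a Gaussian vector of any dimension satisfies $\Pr(|U|\le t)\le C(t/\|U\|_2)^{1/2}$, with $C$ absolute. Therefore
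\[
\KL(q_j\|p)=\E_{q_j}U\le\|U\|_2\le Ct=o(K).
\]

\paragraph{Step 2: conclude the lower bound}
The remaining components, renormalized, form a mixture with $B=o(K)$ whose total variation distance to $\pi$ tends to zero. Under $\pi$, $f(X,\theta)$ converges in law to the NNGP posterior, because its prior law converges and $e^{-\ell}$ is bounded and continuous. This contradicts Corollary~\ref{cor} and proves (a).

\paragraph{Step 3: build a continuous mixture}
Take $Y$ from Lemma~\ref{lem:measure}, with law $\nu$, and abbreviate $f=f(X,\theta)$. Then $\E|\ell(f)-\ell(\hat Y)|\le C\sqrt\delta$. Define
\[
z'=\E\big[1_{\mathcal G}(Y)e^{-\ell(\hat Y)}\big]\ge z-C\sqrt\delta-\delta,\qquad
d\nu'=\frac{1_{\mathcal G}\,e^{-\ell(\hat Y)}}{z'}\,d\nu,\qquad \bar q=\int p_Y\,d\nu' .
\]
Reweight the joint law of $(\theta,Y)$ by $1_{\mathcal G}e^{-\ell(\hat Y)}/z'$, and separately by $e^{-\ell(f)}/z$. The two resulting laws have $\theta$-marginals $\bar q$ and $\pi$. Marginalizing cannot increase KL divergence, so
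\[
\KL(\bar q\|\pi)\le\frac{\E|\ell(f)-\ell(\hat Y)|}{z'}+\log\frac z{z'}\le\frac\varepsilon2
\]
once $\delta$ is small enough, independently of $K$.

\paragraph{Step 4: sample its components}
We use the soft-covering argument of \citet{wyner}; see also \citet{hou}. Draw $Y_1,\dots,Y_M$ independently from $\nu'$ and let $q=M^{-1}\sum_jp_{Y_j}$. Since $\E q=\bar q$, we have $\E\,\KL(q\|\pi)=\E\,\KL(q\|\bar q)+\KL(\bar q\|\pi)$. Bounding KL divergence by $\chi^2$ divergence and using $p_{Y_1}\le e^{C_\delta K}p$,
\[
\E\,\KL(q\|\bar q)\le\int\frac{\Var q(\theta)}{\bar q(\theta)}\,d\theta\le\frac1M\int\frac{\E[p_{Y_1}(\theta)^2]}{\bar q(\theta)}\,d\theta\le\frac{e^{C_\delta K}}M .
\]
With $M=\lceil2e^{C_\delta K}/\varepsilon\rceil$, some realization has $\KL(q\|\pi)\le\varepsilon$.\qed

\subsection{Proof of Theorem \ref{th:temp}}

Write $T=T_K$, and let $\varrho_K=y-\E_{q_K}f(X,\theta)$ be the residual. Since $F_T(q_K)\le F_T(p)+o(1)$, the vector $f(X,\theta)$ is bounded in $L^2$ and $\KL(q_K\|p)\le C/T$. Every subsequence has a further subsequence on which $TK$ converges in $[0,\infty]$, so it suffices to treat that case.

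\paragraph{Step 1: if $TK\to0$, then $\varrho_K\to0$}
Fix $\eta>0$. As $k(X,X)$ is positive definite, there is $c>0$ with $p(|f(X,\theta)-y|<\eta)\ge2c$ for large $K$. Apply Lemma~\ref{lem:measure} with $\delta+\delta/\eta^2\le c$. The event $\{Y\in\mathcal G,\ |\hat Y-y|\le2\eta\}$ then has probability at least $c$. It therefore contains a value of $Y$ with $\E_{p_Y}|f(X,\theta)-\hat Y|^2\le\delta/c\le\eta^2$. For this Gaussian,
\[
F_T(p_Y)\le\frac{9\eta^2}{2\sigma^2}+C_\delta TK .
\]
Since $\eta$ is arbitrary, $F_T(q_K)\to0$, and so $\varrho_K\to0$.

\paragraph{Step 2: replacing a few units}
In Steps 2--4, $TK$ is bounded away from zero. Then $\KL(q_K\|p)=O(K)$, so Lemma~\ref{lem:feat} applies.

Choose some units of the last hidden layer. Replace their incoming weights, biases and output weights by a Gaussian block independent of everything else. The result is again a Gaussian. Its KL divergence exceeds that of $q_K$ by at most the divergence of the block from its prior.

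Suppose that the old units contribute $o(1)$ to $f(X,\theta)$ in $L^2$. Suppose also that the new ones contribute a bounded deterministic vector $\varrho'_K$, up to an $L^2$ error of $\eta+o(1)$ with $\eta\le1$, and that the block has divergence $o(1/T)$. Optimality of $q_K$ then forces
\begin{equation}\label{eq:patch}
\limsup\big(|\varrho_K|^2-|\varrho_K-\varrho'_K|^2\big)\le C\eta .
\end{equation}

\paragraph{Step 3: one hidden layer}
Let $L=1$ and $T\sqrt K\to0$. Put $n=\lceil K^{1/4}(1+TK)^{1/2}\rceil$, so that $n\to\infty$, $n=o(\sqrt K)$ and $T(n+K/n)\to0$. By Lemma~\ref{lem:couple}, $\E|\theta|^2=O(K)$. At least half of the units thus have parameters with bounded second moments, and hence bounded fourth moments. Each of these contributes $O(K^{-1/2})$ in $L^2$. We replace $Nn$ of them.

Since $k(X,X)=\E_p[h^1_1(X)h^1_1(X)^\top]$ is positive definite, the possible values of $h^1_1(X)$ span $\R^N$. By continuity, there are fixed narrow Gaussians $\nu_1,\dots,\nu_N$ for the incoming parameters of a unit whose mean activation vectors $a_1,\dots,a_N$ form a basis. Write $\varrho_K=\sum_i\gamma_ia_i$; the coefficients are bounded.

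For each $i$, insert $n$ independent units with incoming law $\nu_i$ and independent output weight $\N(\gamma_i\sqrt K/n,1)$. Together they contribute mean $\varrho_K$ and variance $O(1/n+n/K)$, at divergence $O(n+K/n)$. By \eqref{eq:patch} with $\eta=0$, $\varrho_K\to0$. With Step 1, this proves (a).

\paragraph{Step 4: any depth}
Assume case (ii), and that $TK$ has a limit in $(0,\infty)$. Since $\E|w|^2=O(K)$, there is a set $\mathcal I$ of at least $K/2$ units with $\E w_i^2\le C$. The Gaussian maximal inequality and Lemma~\ref{lem:feat} give
\[
\sum_{i\in\mathcal I}\E|w_ih^L_i(X)|^2\le\Big\|\max_{i\in\mathcal I}w_i^2\Big\|_2\sum_{j=1}^N\|h^L(x_j)\|_4^2\le CK\log K .
\]
We can therefore choose $n=\lceil K^{1/4}\rceil$ units whose total contribution is $O(n\sqrt{\log K/K})=o(1)$ in $L^2$.

Let $\gamma=\one\cdot\varrho_K/N$ and fix a large $A$. Give the new units incoming weights from the prior, biases $\N(A/\sigma_b,1)$, and output weights $\N(\gamma\sqrt K/(n\psi(A)),1)$, all independent. The divergence of the block is $O(n+K/n)=o(K)$. At a training input, the new pre-activations are $A+\zeta_i$, and Lemma~\ref{lem:feat} gives $\E\zeta_i^4\le C$ uniformly in $A$ and $K$. Up to an $L^2$ error that is $O(\sqrt{n/K})$ for fixed $A$, the new units contribute
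\[
\frac\gamma n\sum_{i=1}^n\frac{\psi(A+\zeta_i)}{\psi(A)} .
\]
Each ratio tends to $1$ in $L^2$ as $A\to\infty$, uniformly in $K$. If $|\psi(A)|\to\infty$, this follows from the Lipschitz bound. If the limit of $\psi$ is finite and nonzero, it follows from
\[
|\psi(A+\zeta_i)-\psi(A)|\le\sup_{t\ge A/2}|\psi(t)-\psi(A)|+C|\zeta_i|\,1\{|\zeta_i|>A/2\}.
\]
So \eqref{eq:patch} holds with $\varrho'_K=\gamma\one$ and arbitrarily small $\eta$. Its left side is $\limsup N\gamma^2$. Hence $\one\cdot\varrho_K\to0$.

\paragraph{Step 5: compare with the NNGP posterior}
Suppose that $f(X,\theta)$ converges in law to the NNGP posterior. If $TK\to\infty$, then $\KL(q_K\|p)=o(K)$, which contradicts Corollary~\ref{cor}. Otherwise $TK$ is bounded. Boundedness in $L^2$ implies that the means converge, so
\[
\varrho_K\to\sigma^2\big(k(X,X)+\sigma^2I\big)^{-1}y .
\]
In case (i) this limit is nonzero, contradicting (a). In case (ii) its entries have a nonzero sum, contradicting Step 1 or Step 4. This proves (b).\qed

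\end{document}
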